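# EXACT CONVERGENCE OF DISTRIBUTIONALLY ROBUST SDDP: A SHARP SAMPLING CRITERION AND A TERMINATION TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic dual dynamic programming (SDDP) for $T$-stage linear programs with random right-hand sides, relatively complete recourse, and stagewise Wasserstein uncertainty sets on finite supports. Duque and Morton proved finite convergence with probability one when the forward pass mixes the nominal distribution with the current worst-case distribution, giving the latter a fixed weight $\beta<1$. We allow the weights to vary and to equal one. We find a condition on them that is necessary and sufficient for convergence on all instances with given uncertainty sets, under all tie-breaking rules. When recourse is available throughout known state polytopes, we also give a termination test that ends every run with an optimal first-stage decision, for any weights. With probability one, the test solves a number of linear programs that is polynomial in the problem dimensions and the number of linear pieces of the cost-to-go functions, provided either $T$ or the state dimension is fixed. On a family with two-dimensional states it solves fewer than $28T$ linear programs. In an oracle model, every exact method that only follows scenarios needs more than $2^{T-3}$ expected queries on some member of that family.

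**Key words.** distributionally robust optimization, stochastic dual dynamic programming, finite convergence, Wasserstein distance

**AMS subject classifications.** 90C15, 90C39, 90C47

## 1. Introduction

A distributionally robust multistage program evaluates future cost, at each stage, under the least favorable member of a set of probability distributions. When these sets do not depend on the past, the model can be attacked with the SDDP algorithm of Pereira and Pinto [14]. A forward pass generates states along a sampled scenario, and a backward pass adds cuts at those states.

Philpott and Guan [17] prove almost sure finite convergence for risk-neutral linear problems. Guigues [9] treats risk-averse convex problems, and Philpott, de Matos, and Kapelevich [16] treat uncertainty sets based on a modified $\chi^2$ distance. Duque and Morton [6] use Wasserstein sets. They sample from $\beta p+(1-\beta)q$, where $q$ is the nominal distribution and $p$ is worst-case for the current cuts. Their main result [6, Theorem 4.5] is finite convergence with probability one for fixed $\beta<1$. It gives neither an iteration bound nor a stopping rule.

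In the experiments of [6], the lower bound grows fastest at the largest weight tested, $\beta=0.95$. Liu and Shapiro [13] and Dias Garcia et al. [5] also report benefits from sampling costly outcomes more often, and the latter caution that zero sampling weights may impair convergence. This raises the question of how much nominal sampling is needed.

Other methods choose scenarios deterministically using upper approximations; see Baucke, Downward, and Zakeri [1] and Georghiou, Tsoukalas, and Wiesemann [8]. Lan [11] and Zhang and Sun [19] bound the work that deterministic selection needs to reach accuracy $\varepsilon$, and Zhang and Sun [18] do so for distributionally robust models. Leclère [12] shows that random sampling also has polynomial dependence on the horizon in the risk-neutral case. For continuous states these bounds diverge as $\varepsilon\to0$, so they do not quantify exact convergence.

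In this paper we strengthen [6, Theorem 4.5] in two ways. First, let $\beta_t^k\in[0,1]$ be the weight at stage $t$ of iteration $k$. We identify a set $\mathcal B$ of stages, determined by the uncertainty sets alone, such that finite convergence is guaranteed for all instances and tie-breaking rules if and only if

$$\sum_{k=1}^\infty\ \prod_{t\in\mathcal B}(1-\beta_t^k)=\infty. \tag{1.1}$$

This is Theorem 4.3. For equally likely realizations, membership in $\mathcal B$ is decided by an explicit threshold on the radius.

Second, assuming recourse on known state polytopes, we give an exact termination test that works for all weights. Theorem 4.6 bounds its work in terms of the polyhedral complexity of the true cost-to-go functions. In fixed state dimension the bound does not involve the size of the scenario tree. Theorem 5.1 shows, in an oracle model, that no rule for selecting scenarios can match this, even with the help of upper approximations. We know of no earlier criterion of the form (1.1), and of no earlier separation of this kind.

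Several ingredients are borrowed. Testing an outer approximation at its vertices is the idea of Cheng [3] and Benson [2]. Bounding a convex cost-to-go function by interpolation appears in Philpott, de Matos, and Finardi [15]. Conforti and Wolsey [4] use randomization to obtain facets almost surely. Our negative examples adapt the "combination locks" of reinforcement learning (cf. [10]) and the hidden caps in the lower bounds of [19].

Section 2 gives the model and assumptions, and section 3 presents the algorithms. Section 4 proves the two convergence theorems, section 5 proves the lower bounds, and section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. The $j$th unit vector is $e_j$, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. Inequalities and minima of vectors are componentwise.

## 2. Problem statement

Let $T\ge2$. Stage $t$ has realizations $\Xi_t=\{\xi_t^j:j\in[n_t]\}$, with $n_1=1$. Given the incoming state $s$, its feasible region is

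$$\mathcal X_t(s,\xi)=\{x\ge0: A_tx=B_ts+C_t\xi+h_t\},$$

and the outgoing state is $H_tx$. With $W_T\equiv0$, define

$$Q_t(s,\xi)=\min_{x\in\mathcal X_t(s,\xi)}\ c_tx+W_t(H_tx), \tag{2.1}$$

$$W_{t-1}(s)=\rho_t(\mathbf Q_t(s)),\qquad \rho_t(a)=\max_{p\in\mathcal P_t}p\cdot a. \tag{2.2}$$

Here $\mathbf Q_t(s)$ has components $Q_t^j(s)=Q_t(s,\xi_t^j)$. An infeasible problem has value $+\infty$, and $W_{t-1}(s)=+\infty$ if any component is infinite. The initial state $s_0$ is given. We seek $v^*=Q_1^1(s_0)$ and a first-stage decision attaining it. This is the model of [6], with the state and the deterministic part of the right-hand side written explicitly.

We assume the following throughout.

**(A.1)** The points of $\Xi_t$ are distinct and have nominal probabilities $q_t^j>0$. Their distances are $d_t^{ij}=\|\xi_t^i-\xi_t^j\|$ for some norm. For a radius $r_t\ge0$, the set $\mathcal P_t$ consists of the vectors $p^j=\sum_i z^{ij}$ given by transport plans $z\ge0$ with $\sum_jz^{ij}=q_t^i$ and $\sum_{i,j}d_t^{ij}z^{ij}\le r_t$.

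**(A.2)** There are sets $S_0=\{s_0\},S_1,\dots,S_{T-1}$ such that $\mathcal X_t(s,\xi)$ is nonempty and compact for all $s\in S_{t-1}$ and $\xi\in\Xi_t$. For $t<T$, the map $H_t$ sends this region into $S_t$.

With $S_t$ the set of reachable states, (A.2) is the relatively complete recourse assumption of [6]. The function $\rho_t$ is convex, polyhedral, and nondecreasing. By backward induction, (2.1) is therefore a linear program with $(s,\xi)$ in its right-hand side. Hence $Q_t$ is polyhedral, jointly convex, and finite on $S_{t-1}\times\Xi_t$.

The termination test needs one further assumption, which the sampling criterion does not use.

**(A.3)** Each $S_t$ is a polytope given by explicit linear inequalities.

The hydrothermal model of [6] satisfies (A.3), with $S_t$ the box of reservoir bounds.

## 3. Distributionally robust SDDP

We first isolate the property of an uncertainty set that governs sampling. We then state the sampling algorithm and the termination test.

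### 3.1. Wasserstein sets and blind stages

We drop the stage index in this subsection. Linear programming duality gives

$$\rho(a)=\min_{\gamma\ge0}\ r\gamma+q\cdot\nu(\gamma;a),\qquad \nu^i(\gamma;a)=\max_{j}\,(a^j-\gamma d^{ij}). \tag{3.1}$$

We call $p\in\mathcal P$ a *maximizer for $a$* if $p\cdot a=\rho(a)$.

Let $\Lambda^i=\{\lambda\in\Delta_n:\sum_l\lambda^l\xi^l=\xi^i\}$. The *envelope* of $a\in\mathbb R^n$ is the vector $\check a$ with

$$\check a^i=\min_{\lambda\in\Lambda^i}\lambda\cdot a. \tag{3.2}$$

We call $a$ *convex* if $a=\check a$. Equivalently, $a$ lists the values of a convex function on $\Xi$. The envelope is the largest convex vector below $a$. An index $j$ is a *corner* of a convex vector if $e_j$ is the only minimizer in (3.2) for $i=j$.

**Definition 3.1.** A stage is *blind* if there are a convex vector $a$, a corner $j$ of $a$, and maximizers $p,\tilde p$ for $a$ with $p^j=0<\tilde p^j$. We let $\mathcal B$ be the set of blind stages in $\{2,\dots,T-1\}$.

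At a blind stage, raising the cost of outcome $j$ would raise the worst-case value, yet sampling from $p$ never visits $j$. In the usual settings, blindness is a threshold property. Let

$$\delta^j=\min_{i\ne j}d^{ij},\qquad r^*=\min_jq^j\delta^j,$$

with $r^*=\infty$ if $n=1$.

**Proposition 3.2.** *Assume* (A.1). *A stage with $r<r^*$ is not blind. If $q$ is uniform, or if every point of $\Xi$ is extreme in $\operatorname{conv}\Xi$, then a stage with $r\ge r^*$ is blind.*

*Proof.* Removing all mass from $j$ costs at least $q^j\delta^j$, which proves the first claim.

Suppose that $\xi^l$ is extreme and $r\ge q^l\delta^l$. Then $l$ is a corner of $a=0$, and every member of $\mathcal P$ is a maximizer. Let $p$ move the mass at $l$ to a nearest neighbor, and let $\tilde p=q$. The stage is blind. This settles the case in which all points are extreme.

Now let $q$ be uniform, and choose $j$ with $r\ge\delta^j/n$. Among the points of $\Xi$ farthest from $\xi^j$ there is an extreme point $\xi^l$. If $r\ge d^{jl}/n$, then $r\ge\delta^l/n$ and the preceding paragraph applies.

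Otherwise $\delta^j/n\le r<d^{jl}/n$. The vector $a^i=d^{ij}$ is convex and has corner $j$. The triangle inequality gives $\rho(a)\le q\cdot a+r$. Equality is attained by every plan that costs exactly $r$ and moves mass only out of $j$. One such plan splits all the mass at $j$ between a nearest neighbor and $l$. Another moves only $r/d^{jl}<1/n$ to $l$. These give $p$ and $\tilde p$. ∎

### 3.2. Dynamic sampling algorithm

For $t<T$ and $j\in[n_{t+1}]$, the algorithm maintains a function $\theta_t^j$, the maximum of a nonempty finite set of affine cuts. A cut is *valid* if it lies below $Q_{t+1}^j$ on $S_t$. The initial cuts are valid and otherwise arbitrary. With $\theta_t=(\theta_t^j)_j$, the stage-$t$ subproblem is

$$\mathfrak Q_t(s,\xi)=\min_{x\in\mathcal X_t(s,\xi)}\ c_tx+\rho_{t+1}(\theta_t(H_tx)), \tag{3.3}$$

where the last term is absent for $t=T$. By (3.1), this is the multicut linear program of [6]. We write $\mathfrak Q_t^j(s)=\mathfrak Q_t(s,\xi_t^j)$.

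An optimal multiplier $\pi$ for the equality constraints at $(s,\xi_t^j)$ gives the cut $\ell(u)=\mathfrak Q_t^j(s)+\pi B_t(u-s)$. Weak duality gives $\ell\le\mathfrak Q_t^j$ everywhere. Validity of $\theta_t$ gives $\mathfrak Q_t^j\le Q_t^j$ on $S_{t-1}$. Thus all generated cuts are valid, and $\mathfrak Q_1^1(s_0)\le v^*$.

**Algorithm 3.1** (SDDP with dynamic sampling). The input includes deterministic weights $\beta_t^k\in[0,1]$. For $k=1,2,\dots$:

1. Solve the first-stage subproblem, obtaining $x_1^k$ and $s_1=H_1x_1^k$. Keep the previous solution if this subproblem has not changed.
2. For $t=2,\dots,T-1$, take a maximizer $p\in\mathcal P_t$ for $\theta_{t-1}(s_{t-1})$. Draw $j$ from $\beta_t^kp+(1-\beta_t^k)q_t$. Solve (3.3) at $(s_{t-1},\xi_t^j)$, and let $s_t$ be the outgoing state.
3. For $t=T,\dots,2$ and $j\in[n_t]$, solve (3.3) at $(s_{t-1},\xi_t^j)$. Add the resulting cut to $\theta_{t-1}^j$ if $\mathfrak Q_t^j(s_{t-1})>\theta_{t-1}^j(s_{t-1})$.

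For constant weights this is the algorithm of [6], which as implemented there adds only violated cuts. Duque and Morton read $p$ from the multipliers of the cut constraints, and complementary slackness makes it a maximizer. A *tie-breaking rule* is any measurable choice among optimal solutions and maximizers that respects step 1 and does not anticipate future draws.

### 3.3. Termination test

Assume (A.3), and let $D_t=\dim S_t$. For a vector $\theta$ of polyhedral convex functions on $S_t$, define

$$E_t(\theta)=\{(u,y):u\in S_t,\ y\ge\theta(u)\}.$$

Every point $(s,\theta_t(s))$ with $s\in S_t$ is a convex combination of at most $D_t+1$ vertices $(u,\theta_t(u))$ of $E_t(\theta_t)$. To see this, choose in each component one cut active at $s$. The part of $S_t$ on which all chosen cuts are active is an explicitly described polytope. The graph of $\theta_t$ over it is a face of $E_t(\theta_t)$ of dimension at most $D_t$. Carathéodory's construction then gives the decomposition, without enumerating the vertices of the face.

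The test checks the cuts at these vertices, which need not be reachable along any scenario. It keeps a table of evaluated states at each stage.

**Algorithm 3.2** (termination test). Call Solve$(1,s_0,1)$.

Solve$(t,s,j)$:

1. Solve (3.3) at $(s,\xi_t^j)$, obtaining $x$ and a cut $\ell$. If $t=T$, return $(x,\ell)$. Otherwise let $\bar\theta$ be a copy of the $\theta_t$ just used.
2. Find a set $U$ of at most $D_t+1$ states such that the points $(u,\bar\theta(u))$, $u\in U$, are vertices of $E_t(\bar\theta)$ whose convex hull contains $(H_tx,\bar\theta(H_tx))$.
3. For each $u\in U$ in turn, call Evaluate$(t,u)$. If $\ell_u^i(u)>\bar\theta^i(u)$ for some $i$, *restart* as follows.
   - Draw $w\in S_t$, independently of the past, from a distribution with a density on $\operatorname{aff}S_t$.
   - Take the largest $\tau\in\{1/2,1/4,\dots\}$ for which $u'=u+\tau(w-u)$ satisfies $\ell_u^i(u')>\bar\theta^i(u')$.
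   - Call Evaluate$(t,u')$ and go to step 1.
4. Return $(x,\ell)$.

Evaluate$(t,u)$: If $u$ is not in the stage-$t$ table, then for every $i\in[n_{t+1}]$ obtain a cut $\ell_u^i$ from Solve$(t+1,u,i)$ and add it to $\theta_t^i$. Store $u$ and these cuts in the table.

The number $\tau$ exists by continuity. Algorithm 3.2 can be run alone, or as the termination test of Algorithm 3.1. In the latter case the two share their cuts. After each iteration of Algorithm 3.1, the test solves one subproblem and proceeds until it needs another. The run stops when the initial call returns.

## 4. Convergence of the algorithms

Both analyses use an elementary property of polyhedral functions.

**Lemma 4.1.** *Let $F$ be a maximum of finitely many affine functions on a polyhedron $P$. There is a finite partition of $P$ into cells such that an affine minorant of $F$ on $P$ that is tight at one point of a cell is tight on the whole cell. Consequently, under* (A.1)–(A.2), *every run of Algorithm* 3.1 *adds finitely many cuts.*

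*Proof.* Put two points in the same cell if the same affine functions and the same inequalities of $P$ are active at both. Let $u\ne u'$ share a cell. For small $\epsilon>0$, the point $u''=u-\epsilon(u'-u)$ belongs to $P$, and $F$ is affine on $[u'',u']$. If a minorant $\ell$ is tight at $u$, then $F-\ell$ is affine and nonnegative on this segment and vanishes at an interior point. It therefore vanishes at $u'$.

For the second claim we use backward induction. The stage-$T$ subproblem never changes. Once the stage-$t$ subproblem has stopped changing, each $\mathfrak Q_t^j$ is a fixed polyhedral function on its domain. A cut added to $\theta_{t-1}^j$ is then tight on a whole cell of this function, and no violated cut can arise in that cell again. Hence the stage-$(t-1)$ subproblem also stops changing. ∎

### 4.1. A necessary and sufficient condition on the weights

The next lemma says that only at a blind stage can a maximizer miss an error that affects the worst-case value.

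**Lemma 4.2.** *Assume* (A.1) *and fix a stage. Let $a\le b$ be convex vectors with $\rho(a)<\rho(b)$. If some maximizer $p$ for $a$ satisfies $p\cdot a=p\cdot b$, then the stage is blind.*

*Proof.* We need two facts about corners.

First, if $j$ is a corner of an envelope $\check y$, then $\check y^j=y^j$. Indeed, if $\lambda\in\Lambda^j$ minimizes $\lambda\cdot y$, then $\check y^j=\lambda\cdot y\ge\lambda\cdot\check y\ge\check y^j$. This forces $\lambda=e_j$.

Second, convex vectors $y\le b$ that agree at the corners of $y$ are equal. Among the minimizers of $\lambda\cdot y$ over $\Lambda^i$, take one maximizing $\sum_l\lambda^l\|\xi^l\|_2^2$. It is supported on corners. Otherwise we could replace some $e_l$ in its support by another minimizer for $l$, and strict convexity would increase the sum. Hence $b^i\le\lambda\cdot b=\lambda\cdot y=y^i$.

Now let $\gamma$ be the smallest minimizer in (3.1) for $a$, and put $\nu=\nu(\gamma;a)\ge a$. Let $y$ be the envelope of $\min\{b,\nu\}$, so that $a\le y\le\min\{b,\nu\}$. The triangle inequality gives $\nu^j-\gamma d^{ij}\le\nu^i$ for all $i,j$. Hence $\nu(\gamma;y)=\nu$, so $\rho(y)=\rho(a)$ and $p$ is a maximizer for $y$.

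Since $\rho(y)<\rho(b)$, the second fact gives a corner $j$ of $y$ with $y^j<b^j$. The first fact then gives $y^j=\nu^j$. Also $p^j=0$, because $a^j<b^j$ and $p\cdot(b-a)=0$.

Suppose that every maximizer for $y$ vanishes at $j$. Since $\mathcal P$ is a polytope, $y'=y+\epsilon e_j$ satisfies $\rho(y')=\rho(a)$ for some $\epsilon>0$. If $\gamma'$ is optimal in (3.1) for $y'$, then

$$\rho(a)\le r\gamma'+q\cdot\nu(\gamma';a)\le r\gamma'+q\cdot\nu(\gamma';y')=\rho(a).$$

Thus $\gamma'$ is optimal for $a$, so $\gamma'\ge\gamma$. Because $q>0$, we also have $\nu(\gamma';y')=\nu(\gamma';a)$. This gives the contradiction

$$\nu^j+\epsilon=(y')^j\le\nu^j(\gamma';y')=\nu^j(\gamma';a)\le\nu^j.$$

Hence some maximizer $\tilde p$ for $y$ has $\tilde p^j>0$, and the stage is blind. ∎

We can now determine which weights guarantee convergence. An empty product equals one.

**Theorem 4.3.** *Fix uncertainty sets satisfying* (A.1) *and weights $\beta_t^k\in[0,1]$.*

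(i) *Suppose that* (1.1) *holds. Take any instance satisfying* (A.2), *any valid initial cuts, and any tie-breaking rule. With probability one, for all sufficiently large $k$, the decision $x_1^k$ of Algorithm* 3.1 *is optimal and its lower bound equals $v^*$.*

(ii) *Suppose that* (1.1) *fails. Then there are an instance with these uncertainty sets and a scalar state, satisfying* (A.2)–(A.3), *valid initial cuts, and a fixed tie-breaking rule for which, with positive probability, every $x_1^k$ is suboptimal. If all points of $\Xi_t$ are extreme for each $t\in\mathcal B$, the instance can be chosen so that this happens under every tie-breaking rule.*

*Proof.* (i) Fix iteration $k$ and the cuts present at its start. Call $s\in S_t$ *underestimated* if $\rho_{t+1}(\theta_t(s))<W_t(s)$. Call it *productive* if $\theta_t^j(s)<\mathfrak Q_{t+1}^j(s)$ for some $j$.

If the forward pass visits a productive state, the backward pass adds a cut, since subproblem values can only increase. Every underestimated state in $S_{T-1}$ is productive, because $\mathfrak Q_T=Q_T$.

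Let $\kappa>0$ be the smallest positive coordinate among the vectors $q_t$ and the vertices of the polytopes $\mathcal P_t$. Let $2\le t\le T-1$, and suppose that $s\in S_{t-1}$ is underestimated but not productive. Put

$$a=(\mathfrak Q_t^j(s))_j,\qquad b=\mathbf Q_t(s),\qquad J=\{j:a^j<b^j\}.$$

Both vectors are convex, because $\mathfrak Q_t$ and $Q_t$ are convex in $\xi$. Moreover,

$$a\le\theta_{t-1}(s)\le b,\qquad \rho_t(a)\le\rho_t(\theta_{t-1}(s))<\rho_t(b).$$

In particular $J\neq\emptyset$, so $q_t(J)\ge\kappa$. If $j\in J$, every optimal solution $x$ of (3.3) at $(s,\xi_t^j)$ leads to an underestimated state. Otherwise we would have $a^j=c_tx+W_t(H_tx)\ge b^j$.

Suppose now that $t\notin\mathcal B$, and let $p$ be a maximizer for $\theta_{t-1}(s)$. If $p(J)=0$, then

$$p\cdot a=p\cdot b\ge p\cdot\theta_{t-1}(s)=\rho_t(\theta_{t-1}(s))\ge\rho_t(a).$$

So $p$ is a maximizer for $a$, and Lemma 4.2 makes the stage blind, a contradiction. Thus every maximizer has $p(J)>0$. The maximizers form a face of $\mathcal P_t$, each vertex of which gives $J$ mass at least $\kappa$. Hence $p(J)\ge\kappa$ for all of them.

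The next state is therefore underestimated with conditional probability at least $\kappa(1-\beta_t^k)$ if $t\in\mathcal B$, and at least $\kappa$ otherwise. Let $\mathcal F_k$ be the history through step 1 of iteration $k$. Let $I_k$ indicate that the first-stage state is underestimated, and let $\mathcal C_k\in\mathcal F_{k+1}$ be the event that iteration $k$ adds a cut. Applying the preceding bounds until the first productive state gives

$$\Pr(\mathcal C_k\mid\mathcal F_k)\ \ge\ I_k\,\kappa^{T-2}\prod_{t\in\mathcal B}(1-\beta_t^k). \tag{4.1}$$

The conditional Borel–Cantelli lemma [7] states that, up to a null set, infinitely many $\mathcal C_k$ occur exactly when $\sum_k\Pr(\mathcal C_k\mid\mathcal F_k)=\infty$. By Lemma 4.1, this sum is almost surely finite. By Lemma 4.1 and step 1, the sequence $I_k$ is eventually constant. Conditions (1.1) and (4.1) force that constant to be zero almost surely. Finally, when $I_k=0$,

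$$v^*\ge\mathfrak Q_1^1(s_0)=c_1x_1^k+W_1(H_1x_1^k)\ge v^*.$$

(ii) Since (1.1) fails, $\mathcal B\ne\emptyset$. For each $t\in\mathcal B$, take $a_t,j_t,p_t,\tilde p_t$ from Definition 3.1. Subtract a constant from $a_t$ so that $\rho_t(a_t)=0$. Let

$$\eta=\min\{1-\lambda^{j_t}:\ t\in\mathcal B,\ i\ne j_t,\ \lambda\in\Lambda_t^i\}.$$

The sets $\Lambda_t^i$ here are compact and exclude $e_{j_t}$, so $0<\eta\le1$. For constants $\epsilon,M>0$, define an instance with $S_t=[0,t]$ as follows.

- Stage 1 chooses $s_1\in[0,1]$ at cost $\epsilon s_1$.
- A stage $t\in\mathcal B$ chooses $\lambda\in\Delta_{n_t}$ with $\sum_l\lambda^l\xi_t^l=\xi_t$. It pays $\lambda\cdot a_t$ and sets $s_t=s_{t-1}+1-\lambda^{j_t}$.
- Every other intermediate stage sets $s_t=s_{t-1}$ at no cost.
- Stage $T$ pays $M(\eta-s_{T-1})^+$.

With bounded slack variables, each stage has the form (2.1).

Backward induction shows that $W_t\ge0$, that $W_t(s)=0$ for $s\ge\eta$, and that $\mathbf Q_t(s)\ge a_t$ for $t\in\mathcal B$. We claim also that $W_t(0)>0$ for all $t<T$. This holds for $t=T-1$ and is preserved at stages outside $\mathcal B$.

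At $t\in\mathcal B$, consider state $0$ and outcome $j_t$. The choice $\lambda=e_{j_t}$ costs $a_t^{j_t}+W_t(0)$. Any other feasible choice has $\lambda\cdot a_t>a_t^{j_t}$, since $j_t$ is a corner. The minimum is attained, so $Q_t^{j_t}(0)>a_t^{j_t}$. Therefore

$$W_{t-1}(0)\ge\tilde p_t\cdot\mathbf Q_t(0)>\tilde p_t\cdot a_t=0,$$

which proves the claim. Choose $0<\epsilon<W_1(0)$. Then $s_1=0$ is suboptimal, because $s_1=1$ has total cost $\epsilon$.

Start from the valid constant cuts $\theta_{t-1}\equiv a_t$ for $t\in\mathcal B$, and zero cuts elsewhere. While these cuts are unchanged, let the tie-breaking rule return $p_t$ at each $t\in\mathcal B$. This is consistent with reading $p_t$ from multipliers: with constant cuts, the block (3.1) separates from $x$, and any optimal transport plan is an optimal multiplier.

Until a cut is added, the first stage chooses $s_1=0$, and each intermediate subproblem has the value of its constant cut. The first cut therefore requires $s_{T-1}<\eta$. By the definition of $\eta$, this requires drawing $j_t$ at every $t\in\mathcal B$. Given that no cut has yet been added, those draws have probability

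$$\alpha_k=\prod_{t\in\mathcal B}(1-\beta_t^k)\,q_t^{j_t}<1$$

in iteration $k$. Since $\sum_k\alpha_k<\infty$, the probability that no cut is ever added is at least $\prod_k(1-\alpha_k)>0$.

Finally, suppose that all support points at the stages in $\mathcal B$ are extreme, so that $\Lambda_t^i=\{e_i\}$. Use $a_t=-e_{j_t}$ in the same construction. Then $\rho_t(a_t)=0$, and every maximizer vanishes at $j_t$, so tie-breaking is irrelevant. We now have $W_{t-1}(0)\ge q_t^{j_t}(W_t(0)-1)$ for $t\in\mathcal B$. A sufficiently large $M$ gives $W_1(0)>0$, and the rest of the argument is unchanged. ∎

A constant weight $\beta<1$ satisfies (1.1), which recovers [6, Theorem 4.5]. Combining Theorem 4.3 with Proposition 3.2 makes the criterion explicit for empirical distributions.

**Corollary 4.4.** *Assume* (A.1) *with each $q_t$ uniform. Let $L$ be the number of stages $2\le t\le T-1$ with $n_t\ge2$ and $r_t\ge\min_{i\ne j}d_t^{ij}/n_t$. The guarantee in Theorem* 4.3(i) *holds for $\beta_t^k\equiv1$ if and only if $L=0$. For $\alpha>0$, it holds for $\beta_t^k=1-k^{-\alpha}$ if and only if $\alpha L\le1$.*

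### 4.2. Termination for arbitrary weights

We first show that the test is correct and finite, whatever the random draws.

**Lemma 4.5.** *Assume* (A.1)–(A.3). *Every call* Solve$(t,s,j)$ *with $s\in S_{t-1}$ returns. Its output is an optimal solution of* (2.1) *and a valid cut $\ell$ with $\ell(s)=Q_t^j(s)$. This remains true if other valid cuts are added while the call is in progress.*

*Proof.* The claim is clear for $t=T$. Assume it for $t+1$. Then Evaluate$(t,u)$ finishes, and its cuts satisfy $\ell_u^i(u)=Q_{t+1}^i(u)$.

Suppose that a pair $(u,i)$ causes a restart. By Lemma 4.1, the cut $\ell_u^i$ is tight on the cell of $Q_{t+1}^i$ in $S_t$ that contains $u$. Calls at the same stage do not overlap, so all later copies $\bar\theta$ contain this cut. Thus each pair of an index and a cell causes at most one restart, and the call returns.

On return, $\bar\theta(u)=\mathbf Q_{t+1}(u)$ for all $u\in U$. Let $\mu_u$ be the weights of the convex combination in step 2. Convexity and validity give

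$$\mathbf Q_{t+1}(H_tx)\le\sum_{u\in U}\mu_u\mathbf Q_{t+1}(u)=\bar\theta(H_tx)\le\mathbf Q_{t+1}(H_tx).$$

Hence $\ell(s)=c_tx+W_t(H_tx)\ge Q_t^j(s)$. Validity of $\ell$ gives the reverse inequality. ∎

To count the work, let $f_t$ be the total number of affine pieces in minimal representations of the functions $Q_{t+1}^j$, $j\in[n_{t+1}]$, on $S_t$. Let $v_t$ be the number of vertices of $E_t(\mathbf Q_{t+1})$, and let $m_t$ be the number of inequalities defining $S_t$. Write $f,n,D$ for the maxima of $f_t,n_t,D_t$. The algorithm does not need to know $f_t$ or $v_t$.

**Theorem 4.6.** *Assume* (A.1)–(A.3). *Run Algorithm* 3.2 *alone, or as the termination test of Algorithm* 3.1 *with arbitrary weights in $[0,1]$ and arbitrary tie-breaking. Every run stops with an optimal first-stage decision and the value $v^*$. With probability one, the number $N$ of subproblems solved by the test satisfies*

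$$N\le\min\Big\{1+\sum_{t=1}^{T-1}n_{t+1}(v_t+3f_t),\ \ 6f\,\big(n(D+2)\big)^{T-1}\Big\}. \tag{4.2}$$

*The combined algorithm performs at most $N$ iterations. Moreover, $v_t\le(m_t+f_t^2)^{D_t}$.*

*Proof.* Termination and correctness follow from Lemma 4.5. The test solves one subproblem per iteration, so it remains to bound $N$ and $v_t$.

We claim that, almost surely, stage $t$ has at most $f_t$ restarts in the entire run. Let $Z$ consist of the relative boundary of $S_t$ and the points at which two distinct pieces of some $Q_{t+1}^i$ agree. This is a null set in $\operatorname{aff}S_t$. For each fixed $\tau$, the point $u+\tau(w-u)$ has a density conditional on the past. There are countably many values of $\tau$, so $u'\notin Z$ almost surely.

Near such a point, $Q_{t+1}^i$ equals a single piece. The tight cut $\ell_{u'}^i$ must then coincide with that piece on $S_t$. Furthermore,

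$$\ell_{u'}^i(u')=Q_{t+1}^i(u')\ge\ell_u^i(u')>\bar\theta^i(u').$$

So this piece is absent from $\bar\theta^i$, which contains all pieces of $Q_{t+1}^i$ found at earlier restarts. Each restart thus finds a new piece, and the claim follows.

Let $N_t$ count the stage-$t$ subproblems solved by the test, and let $R_t$ be the final size of the stage-$t$ table. Each subproblem begins a call or follows a restart. With $f_T=0$, we obtain

$$N_1\le1+f_1,\qquad N_{t+1}\le n_{t+1}R_t+f_{t+1}. \tag{4.3}$$

Each restart accounts for at most two table entries, $u$ and $u'$. Every other entry $u$ passed the comparison in step 3. For such an entry, $(u,\mathbf Q_{t+1}(u))$ is a vertex of $E_t(\bar\theta)$ and belongs to the subset $E_t(\mathbf Q_{t+1})$. It is therefore a vertex of that subset. Hence $R_t\le v_t+2f_t$, and summing (4.3) gives the first bound.

Each stage-$t$ subproblem also leads to at most $D_t+2$ entries in the stage-$t$ table. Put $\Gamma=n(D+2)\ge2$. Then (4.3) gives $N_1+f\le3f$ and $N_{t+1}+f\le\Gamma(N_t+f)$. Thus $N_t\le3f\Gamma^{t-1}$, and summation gives the second bound.

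Finally, let $(u,\mathbf Q_{t+1}(u))$ be a vertex. Consider the active inequalities of $S_t$ and the equations between active pieces of each component. These determine $u$ within $\operatorname{aff}S_t$, since otherwise $\mathbf Q_{t+1}$ would be affine on a segment of $S_t$ with $u$ in its interior. Some $D_t$ of these equations suffice, and there are at most $m_t+f_t^2$ candidates. ∎

For fixed state dimension, the first bound is linear in $T$ and polynomial in $n$, $f$, and $\max_tm_t$. For fixed $T$, the second is polynomial in $n$, $f$, and $D$.

Reconstructing every cost-to-go function backward in time, in the manner of [2, 3], can give a count like the first bound. That approach visits every vertex, however, and there are at least $2^{D_t}$ of them when $S_t$ is a box. The second bound is possible because the test evaluates vertices only on demand.

## 5. Lower bounds

We now show that the first bound in (4.2) cannot be achieved by choosing scenarios more carefully. We also show that no bound can be polynomial in $T$, $D$, and $f$ together.

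We use an oracle model with $n_T=1$. A *method* knows the family of instances and all data except the last-stage problem. It may randomize, and it may query states in $S_{T-1}$ to receive the value and a subgradient of $Q_T$. It is *exact* if, on every member of the family, it stops almost surely with an optimal first-stage decision.

A method *follows scenarios* if every state it queries results from feasible decisions along some scenario. This covers arbitrary sampling distributions. It also covers rules that select a realization by its gap or by its distance from earlier states, and then pass on a feasible decision.

**Theorem 5.1.** *Let $T\ge3$ and $r\ge0$. For $2\le t\le T-1$, let $\Xi_t=\{0,1\}$, $q_t=(1/2,1/2)$, and $r_t=r$. There are two finite families of instances satisfying* (A.1)–(A.3), *in which every $Q_t^j$ has at most two pieces on $S_{t-1}$, with the following properties.*

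(i) *In the first family, $D_t=2$. Every exact method that follows scenarios makes more than $2^{T-3}$ expected queries on some member. On every member, Algorithm* 3.2 *solves fewer than $28T$ subproblems with probability one.*

(ii) *In the second family, $S_t=[0,1]^t$. Every exact method makes more than $2^{T-3}$ expected queries on some member.*

*Proof.* (i) Let $S_t=\Delta_3$. Stage 1 chooses $z\in[0,1]$ at cost $-z$ and sets $s_1=(z,0,1-z)$. Define the de Casteljau subdivision matrices

$$M_0=\frac19\begin{pmatrix}9&6&4\\0&3&4\\0&0&1\end{pmatrix},\qquad M_1=\frac19\begin{pmatrix}1&0&0\\4&3&0\\4&6&9\end{pmatrix}.$$

Both map $\Delta_3$ into itself. An intermediate stage has zero cost, variables $y^0,y^1\in\mathbb R^3_+$, and constraints

$$y^0+y^1=s_{t-1},\qquad \mathbf 1\cdot y^1=\xi_t.$$

Its outgoing state is $M_0y^0+M_1y^1$. For $\xi_t\in\{0,1\}$, the constraints force $s_t=M_{\xi_t}s_{t-1}$.

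Define the column and row vectors

$$\sigma(a)=\big((1-a)^2,\ 2a(1-a),\ a^2\big)^\top,$$

$$g_{b,\eta}=\big(\eta^2-b^2,\ \eta^2+b(1-b),\ \eta^2-(1-b)^2\big).$$

Direct calculation gives $M_\xi\sigma(a)=\sigma((a+2\xi)/3)$ and $g_{b,\eta}\sigma(a)=\eta^2-(a-b)^2$. Since the vectors $\sigma(a)$ span $\mathbb R^3$,

$$g_{b,\eta}M_\xi=\tfrac19\,g_{3b-2\xi,\,3\eta}. \tag{5.1}$$

All entries of $g_{b,\eta}$ are negative when $0\le\eta\le1/2$ and $b\notin(-1,2)$.

For $\omega=(\omega_2,\dots,\omega_{T-1})\in\{0,1\}^{T-2}$, put

$$b_1=0,\qquad b_t=\frac{b_{t-1}+2\omega_t}{3},\qquad \eta_t=\frac{3^{1-t}}2,\qquad G_t=9^{t-1}g_{b_t,\eta_t}.$$

Then $b_t\in[0,1]$, and $3b_t-2(1-\omega_t)=b_{t-1}\pm2\notin(-1,2)$. Hence (5.1) yields

$$G_tM_{\omega_t}=G_{t-1},\qquad G_tM_{1-\omega_t}<0. \tag{5.2}$$

Let $\bar p=\min\{1,1/2+r\}$, the largest probability that $\mathcal P_t$ allows for either outcome. Member $\omega$ of the family has terminal cost $2\bar p^{\,2-T}(G_{T-1}s)^+$. The family also contains a *null member*, whose terminal cost is zero.

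For member $\omega$, backward induction using (5.2) gives, on $\Delta_3$,

$$W_t(s)=2\bar p^{\,1-t}(G_ts)^+,\qquad Q_t(s,\omega_t)=2\bar p^{\,1-t}(G_{t-1}s)^+,\qquad Q_t(s,1-\omega_t)=0.$$

The first formula holds for $1\le t\le T-1$, and the others for $2\le t\le T-1$. Since $G_1=(1/4,1/4,-3/4)$, the first-stage objective is $-z+2(z-3/4)^+$. Its unique minimizer is $z=3/4$. For the null member, the unique minimizer is $z=1$.

At each stage the triangle is divided by at most one line, so $f_t\le3$ and $v_t\le5$. Theorem 4.6 gives $N\le1+28(T-1)<28T$.

For the lower bound, consider a state $s$ reached along a scenario other than $\omega$. Applying (5.2) backward to the last stage at which the scenario differs from $\omega$ gives $G_{T-1}s<0$. Member $\omega$ therefore answers a query at $s$ with value zero and subgradient zero, as the null member does. Thus each query distinguishes at most one $\omega$ from the null member.

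Fix the method's random choices and run it on the null member. Let $K_\omega$ be the index of the first query that distinguishes $\omega$, with $K_\omega=\infty$ if there is none. The finite values of $K_\omega$ are distinct, so the average of $K_\omega$ over $\omega$ is at least $(2^{T-2}+1)/2$. Taking expectations, some $\omega$ has $\mathbb EK_\omega>2^{T-3}$.

The runs on this member and on the null member agree until query $K_\omega$. Their optimal decisions differ, so an exact method almost surely does not stop before making that query. This proves (i).

(ii) Stage 1 chooses $s_1=z\in[0,1]$ at cost $-z$. Each intermediate stage appends $y_t=\xi_t$ to the state at no cost. The null member again has zero terminal cost, and member $\omega$ has terminal cost

$$2\bar p^{\,2-T}\Big(z-\frac34-\sum_{t=2}^{T-1}|y_t-\omega_t|\Big)^+.$$

The expression in parentheses is affine on the cube. As before, the outcome $1-\omega_t$ has zero cost-to-go, every $Q_t^j$ has at most two pieces, and $W_1(z)=2(z-3/4)^+$. At any state in the cube, the expression is nonnegative for at most one $\omega$. Hence even an unrestricted query distinguishes at most one member from the null member, and the same counting argument applies. ∎

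The obstruction in (i) concerns finding the solution as well as certifying it. Start Algorithm 3.1 from zero cuts, and let it select realizations by any rule within the oracle model. It makes one last-stage query per iteration and adds no cut before iteration $K_\omega$. On some member it therefore holds the suboptimal decision $z=1$ for more than $2^{T-3}$ expected iterations. This is consistent with the approximation bounds of [11, 12, 18, 19], because the Lipschitz constants in the family grow exponentially with $T$.

## 6. Conclusions

Condition (1.1) determines exactly which mixtures of nominal and worst-case sampling guarantee finite convergence for given finitely supported Wasserstein sets. When recourse is available on known state polytopes, checking the cuts at selected vertices gives exact termination for all weights, with the almost sure bound (4.2). In the oracle model, this can be exponentially faster than every method that follows scenarios.

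The bounds count linear programs solved in exact arithmetic. They depend on the number of pieces of the true cost-to-go functions, which can itself grow rapidly with the horizon, so they do not imply polynomial running time in the input size. We have not tested the method computationally.
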